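\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\newcommand{\no}[1]{\overline{#1}}
\newcommand{\prev}{\mathbb{P}}
\newcommand{\Ex}{\mathbf{E}}

\title{Probabilistic Modus Ponens for Compound Conditionals: Classical and Binomial Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Probabilistic Modus Ponens for Compound Conditionals}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
From $P(A)=x$ and $P(C|A)=y$, the probabilistic modus ponens (MP) infers $P(C)\in[xy,xy+1-x]$. Sanfilippo, Pfeifer, and Gilio proved that, under logical independence, this interval remains exact when $A$ is replaced by a conditional event. We replace both $A$ and $C$ by arbitrary non-constant Boolean combinations of conditional events. When the two compounds are built over logically independent algebras, the classical rule is exact unless one of them is an event and the other has degree $d\geq 2$, where the degree is a combinatorial invariant introduced here. In these exceptional cases the rule is not exact, and we obtain tighter bounds in terms of the binomial distribution. They are optimal over the compounds of each degree for $0<x<1$. Finally, for an inference from a satisfiable conjunction of conditional events to a conditional event, with $x>0$, we characterize when the classical bounds are attained under arbitrary logical dependencies.
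\end{abstract}

\section{Introduction}
Modus ponens passes from $A$ and ``if $A$ then $C$'' to $C$. When the premises are uncertain and the conditional is read as the conditional event $C|A$, it takes the following form (see, e.g., \cite{PK06}).
\begin{description}
\item[Probabilistic modus ponens] \emph{From $P(A)=x$ and $P(C|A)=y$ infer $xy\leq P(C)\leq xy+1-x$.}
\end{description}
For logically independent $A$ and $C$ this rule is \emph{exact}, in the sense that the coherent assessments on the premises and the conclusion form the set
\begin{equation}\label{EQ:PI}
\Pi=\{(x,y,z)\in[0,1]^3:\ xy\leq z\leq xy+1-x\}.
\end{equation}
Sanfilippo, Pfeifer, and Gilio \cite[Theorem 4]{SPG17} showed that $\Pi$ is also the set of coherent assessments on $\{A|H,\,C|(A|H),\,C\}$, if $A,C,H$ are logically independent. They proposed replacing $C$ by $C|K$ as a next step.

The theory has grown since then. Nested versions of MP have been studied for several notions of iterated conditioning \cite{CS24}. The propagation rule for Weak Contraposition has also been found to survive the replacement of events by conditional events \cite{CPS26}. For conjunctions of conditional events whose basic events are all logically independent, the exactness of MP for $x>0$ can be deduced from the description of coherence in \cite{GS20} and the product formula in \cite{GS21}; for two conditional events, \cite{GS14} suffices. Arbitrary Boolean combinations of conditional events, or \emph{compounds}, were represented as random quantities in \cite{FGGS22}, and an algebraic approach to iteration was proposed in \cite{CFGS25}. We study the corresponding general rule.
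\begin{description}
\item[Modus ponens for compounds] \emph{Given two compounds $s$ and $t$, from $\prev(s)=x$ and $\prev(t|s)=y$ infer bounds on $z=\prev(t)$.}
\end{description}
The events inside each compound may be related in any way. We attach to each non-constant compound a positive integer, its \emph{degree}, and prove three results.
\begin{enumerate}
\item For non-constant $s$ and $t$ over logically independent algebras, the coherent assessments form $\Pi$ if and only if both have degree $1$ or neither is an event (Theorem~\ref{THM:MAIN}). This contains the theorem of \cite{SPG17} and its extension to $C|K$.
\item If one of $s,t$ is an event and the other has degree $d\geq2$, tighter explicit bounds hold. For $0<x<1$ they are the best bounds valid for all compounds of degree $d$ (Theorem~\ref{THM:BINOMIAL}). For instance, if $s$ has degree $d$ and $\prev(C|s)=1$, then $P(C)\geq x^{1/d}$, where the classical rule gives only $P(C)\geq x$. This holds even if $C$ is logically unrelated to all the events in $s$.
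\item If $s$ is a satisfiable conjunction of conditional events and $t=C|K$, we drop logical independence altogether. For $x>0$ we give necessary and sufficient conditions for the attainment of each classical bound, and of the whole interval (Theorem~\ref{THM:DEP}). Each bound is attained either at every point $(x,y)\in(0,1)^2$ or at none.
\end{enumerate}

Section~\ref{SEC:PRE} fixes the notions of compound, iterated conditional, and coherence. Section~\ref{SEC:RES} introduces the degree and studies the joint behaviour of two compounds. The three theorems are proved in Section~\ref{SEC:MP}, and Section~\ref{SEC:END} lists what remains open.

\section{Preliminary notions}\label{SEC:PRE}
We work in a finite algebra of events. Its set of constituents, or \emph{worlds}, is $W$, and events are identified with subsets of $W$. We write $AB$, $A\vee B$, $\no{A}$, and $\Omega$ for conjunction, disjunction, negation, and the sure event. Two algebras, with sets of worlds $W_1$ and $W_2$, are \emph{logically independent} if each world of the first is compatible with each world of the second. In that case we take $W=W_1\times W_2$. We put $a^+=\max\{a,0\}$.

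\subsection{Coherent conditional prevision}
We use the following standard facts (see \cite{CS02,Hol85}). An assessment $(\mu_i)$ on finitely many conditional random quantities $X_i|H_i$, with $X_i:W\to\mathbb{R}$, is coherent in the betting sense if and only if there is a full conditional probability $P$ with
\[
\mu_i=\prev(X_i|H_i)=\sum_{w\in H_i}X_i(w)P(w|H_i)\qquad\text{for every } i.
\]
Here \emph{full} means that $P(E|H)$ is defined whenever $H\neq\emptyset$. The full conditional probabilities on $W$ form a compact set.

A sequence of probability distributions $p_1,\dots,p_r$, called \emph{layers}, whose supports cover $W$ defines a full conditional probability by $P(E|H)=p_j(EH)/p_j(H)$, where $j$ is the least index with $p_j(H)>0$. Every full conditional probability arises from layers with disjoint supports. It is the limit, as $\varepsilon\to0$, of the conditional probabilities of the strictly positive distribution proportional to $\sum_j\varepsilon^jp_j$.

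\subsection{Compound and iterated conditionals}
A \emph{compound} $s$ is a Boolean term in conditional events $E_1|H_1,\dots,E_n|H_n$. An event $E$ is identified with $E|\Omega$. The \emph{reduct} $s^w$ is obtained by replacing each $E_i|H_i$ such that $w\in H_i$ by its truth value at $w$, and simplifying.

\begin{definition}[\cite{FGGS22}]\label{DEF:COMP}
Let $P$ be a full conditional probability. Put $\prev(0)=0$, $\prev(1)=1$ and, recursively,
\begin{equation}\label{EQ:REC}
X_s(w)=\prev(s^w),\qquad \prev(s)=\prev(X_s\,|\,H_1\vee\dots\vee H_n).
\end{equation}
We call $X_s$ the random quantity of $s$, and $\prev(s)$ its prevision.
\end{definition}
For example, $X_{A|H}=AH+P(A|H)\no{H}$, and $X_{(A|H)\wedge(B|K)}$ is the conjunction used in \cite{GS14,SPG17}. In general $\prev(s)$ equals the unconditional prevision of $X_s$.

\begin{definition}\label{DEF:ITER}
If $X_s$ is not identically zero, the iterated conditional $t|s$ is the random quantity $X_{s\wedge t}+y(1-X_s)$, where $y=\prev(t|s)$.
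\end{definition}
For conjunctions this is \cite[Definition 7]{GS21}; we use the same formula for all compounds. The bet on $t|s$ is called off where it returns the price $y$ whatever $y$ may be, that is, outside $D_s=\{w:X_s(w)>0\}$ (see \cite[Remark 3]{SPG17} and \cite{GS21}). The values of these random quantities involve the previsions of reducts, which must be coherent together with $(x,y,z)$. By the facts recalled above, this leads to the following formulation.

\begin{definition}\label{DEF:COH}
The assessment $(x,y,z)$ on $\{s,\,t|s,\,t\}$ is coherent if there is a full conditional probability such that $\prev(s)=x$, $\prev(t)=z$, $D_s\neq\emptyset$, and
\begin{equation}\label{EQ:COH}
\prev(X_{s\wedge t}|D_s)=y\,\prev(X_s|D_s).
\end{equation}
\end{definition}

\begin{remark}\label{REM:PROD}
The prevision is a probability on the Boolean algebra of compounds, and $0\leq X_{s\wedge t}\leq X_s$ (see \cite{FGGS22}, or Lemma~\ref{LEM:REP} below). Multiplying (\ref{EQ:COH}) by $P(D_s)$ gives the product formula $\prev(s\wedge t)=xy$. If $x>0$, then $P(D_s)>0$ and the product formula is equivalent to (\ref{EQ:COH}). Since $y\in[0,1]$ and $z-xy=\prev(\no{s}\wedge t)\in[0,1-x]$, every coherent assessment belongs to $\Pi$. Also, $(x,y,z)$ is coherent for $s,t$ if and only if $(x,1-y,1-z)$ is coherent for $s,\no{t}$.
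\end{remark}

\section{Some results on compound conditionals}\label{SEC:RES}
We first represent compounds by sequences of worlds. Then we define the degree and show how it governs the possible dependence between two compounds.

A \emph{word} is a finite sequence of worlds, its \emph{letters}. It is \emph{complete} if every world occurs in it, and it is a \emph{ranking} if every world occurs exactly once. The conditional event $E|H$ is true at a complete word $\sigma$ if the first letter of $\sigma$ in $H$ belongs to $E$. Each compound thus has a value $s(\sigma)\in\{0,1\}$, which depends only on the order in which the worlds first appear in $\sigma$. The terms \emph{constant} and \emph{satisfiable} refer to this function. We say that $s$ \emph{is an event} if $s(\sigma)$ depends only on the first letter. Every $\{0,1\}$-valued function of rankings is given by a compound, since the ranking $w_1\cdots w_h$ is the only one satisfying $\bigwedge_i\bigl(w_i|(w_i\vee\dots\vee w_h)\bigr)$.

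Given $P$, let $\pi$ be the random ranking in which each letter is drawn from $P$ conditioned on the set of worlds not yet drawn. Its law depends continuously on $P$. We write $\Pr$ and $\Ex$ for probability and expectation over such random words.

The next lemma is essentially known. It expresses the sequence semantics of van Fraassen \cite{vF76} (see also \cite{Kau09}) in the finite form of \cite{FGH20,FGGS23}. We include a proof for completeness.

\begin{lemma}\label{LEM:REP}
For every compound $s$, $\prev(s)=\Ex\,s(\pi)$ and $X_s(w)=\Ex\,s(w\pi)$. If $\omega_1,\dots,\omega_d$ have law $P(\cdot|\Omega)$ and are independent of each other and of $\pi$, then $\prev(s)=\Ex\,s(\omega_1\cdots\omega_d\pi)$.
\end{lemma}
\begin{proof}
Let $H\neq\emptyset$ contain all the antecedents occurring in $s$. We claim that
\begin{equation}\label{EQ:STAT}
\Ex\,s(\pi)=\sum_{w\in H}P(w|H)\,\Ex\,s(w\pi).
\end{equation}
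By continuity we may assume that all worlds have positive probability. Then $\pi$ is distributed as the order of first appearance in an i.i.d.\ sequence of worlds. The value of $s$ is determined by the subsequence of terms in $H$, which is i.i.d.\ with law $P(\cdot|H)$. Prefixing one more independent term with this law does not change the distribution of the subsequence. This proves (\ref{EQ:STAT}).

Since $s(w\pi)=s^w(\pi)$, the map $s\mapsto\Ex\,s(\pi)$ satisfies the recursion (\ref{EQ:REC}), and the first two identities follow by induction. The last one follows by applying (\ref{EQ:STAT}) $d$ times with $H=\Omega$. \qed
\end{proof}

\begin{definition}\label{DEF:DEG}
A \emph{switch} of $s$ is a tuple $(\alpha,u,v,\beta)$, where $\alpha$ is a possibly empty word, $u,v$ are worlds, and $\beta$ is a complete word, such that
\[
s(\alpha uv\beta)=1,\qquad s(\alpha vu\beta)=0.
\]
Its \emph{level} is the length of $\alpha$ plus one. The \emph{degree} of a non-constant compound is the least level of its switches.
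\end{definition}
Any two rankings are connected by exchanges of adjacent letters, and appending letters to a complete word does not change the value of $s$. Hence every non-constant compound has a switch. In a switch, $u\neq v$ and neither occurs in $\alpha$, since otherwise the exchange would preserve the order of first appearance. Clearly $s$ and $\no{s}$ have the same degree. The degree is unchanged by refining the algebra, because switches can be projected, and can be lifted after lengthening $\beta$.

\begin{lemma}\label{LEM:DEG}
Let $s$ be a non-constant compound of degree $d$.
\begin{enumerate}
\item[(i)] If $\gamma$ has length $d$ and $\beta$ is complete, then $s(\gamma\beta)$ is invariant under permutations of the letters of $\gamma$.
\item[(ii)] If $s$ is not an event, then it has a switch of level at least $2$.
\end{enumerate}
\end{lemma}
\begin{proof}
A permutation of $\gamma$ is a product of adjacent exchanges. If one of them changed the value of $s$, it would give a switch of level less than $d$. For (ii), there are two rankings with the same first letter and different values. They are connected by adjacent exchanges which do not move the first letter. \qed
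\end{proof}

\begin{example}\label{EX:DEG}
If $s^u=1$ and $s^v=0$ for some worlds $u,v$, then $s$ has degree $1$. This covers non-constant events and conditional events. It also covers every non-constant compound of $E_1|H_1,\dots,E_n|H_n$ when these $2n$ events are logically independent.

On the other hand, let $E_0,\dots,E_d$ be a partition of $\Omega$ into possible events, and take them as the worlds. The conjunction
\[
s_d=\bigl(E_1|(E_1\vee E_0)\bigr)\wedge\dots\wedge\bigl(E_d|(E_d\vee E_0)\bigr)
\]
is true exactly when $E_0$ is the last world to appear. In a switch we must have $v=E_0$, and $\alpha u$ must contain the other $d$ worlds. So $s_d$ has degree $d$.
\end{example}

\begin{proposition}\label{PROP:JOINT}
Let $s$ and $t$ be non-constant compounds over logically independent algebras. Assume that both have degree $1$, or that neither is an event. Then, for every probability distribution $(\lambda_{ij})$ on $\{0,1\}^2$, there is a full conditional probability such that $\Pr(s(\pi)=i,\ t(\pi)=j)=\lambda_{ij}$ for all $i,j$.
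\end{proposition}
\begin{proof}
By the assumption and Lemma~\ref{LEM:DEG}(ii), there are switches $(\alpha,u_1,u_0,\beta)$ of $s$ over $W_1$ and $(\alpha',v_1,v_0,\beta')$ of $t$ over $W_2$ in which $\alpha,\alpha'$ are both empty or both non-empty. By repeating last letters we give $\alpha$ and $\alpha'$ the same length, and likewise $\beta$ and $\beta'$. Let $Q=\{u_0,u_1\}\times\{v_0,v_1\}$. Take the following layers on $W_1\times W_2$, in this order:
\begin{itemize}
\item the point masses at $(\alpha_1,\alpha'_1),(\alpha_2,\alpha'_2),\dots$;
\item the distribution with mass $\lambda_{ij}$ at $(u_i,v_j)$, and then the uniform one on $Q$;
\item the point masses at $(\beta_1,\beta'_1),(\beta_2,\beta'_2),\dots$, and then the uniform distribution on $W_1\times W_2$.
\end{itemize}
The first world of $Q$ in $\pi$ is $(u_i,v_j)$ with probability $\lambda_{ij}$. In that case the first coordinates of $\pi$ have the same order of first appearance as $\alpha u_iu_{1-i}\beta$, and the second coordinates the same as $\alpha'v_jv_{1-j}\beta'$. Hence $s(\pi)=i$ and $t(\pi)=j$. \qed
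\end{proof}

The product formula says nothing about $y$ when $x=0$, so this case needs its own argument.

\begin{proposition}\label{PROP:ZERO}
Let $s$ and $t$ be non-constant compounds over logically independent algebras. Then $(0,y,z)$ is coherent on $\{s,\,t|s,\,t\}$ for all $y,z\in[0,1]$.
\end{proposition}
\begin{proof}
Take complete words $\sigma,\tau$ over $W_1$ with $s(\sigma)=0$ and $s(\tau)=1$, so that $s(\tau\sigma)=1$. When the letters of $\tau$ are prefixed to $\sigma$ one at a time, the value changes from $0$ to $1$ at some step. Hence there is a ranking $\rho=a_1\cdots a_h$ of $W_1$ such that $s(\rho)=0$ and $D=\{a:s(a\rho)=1\}$ is non-empty. Note that $a_1\notin D$.

Let $(\alpha,v_1,v_0,\beta)$ be a switch of $t$ of least level, and let $q_r$ be the distribution with mass $r$ at $v_1$ and $1-r$ at $v_0$. Begin with layers on $\{a_1\}\times W_2$, given in the second coordinate by the point masses at the letters of $\alpha$, then $q_z$, then $q_{1/2}$, and then the point masses at the letters of $\beta$. Next, for $i=2,\dots,h$, take $q_y$ followed by the uniform distribution, both on $\{a_i\}\times W_2$.

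The first coordinates of $\pi$ appear in the order $\rho$. The second coordinates first appear as in $\alpha v_1v_0\beta$ with probability $z$, and otherwise as in $\alpha v_0v_1\beta$. Thus $\prev(s)=0$, $\prev(t)=z$, and $X_s$ is the indicator of $D_s=D\times W_2$. If $i$ is the least index with $a_i\in D$, then $P(\cdot|D_s)$ is $q_y$ on $\{a_i\}\times W_2$. By Lemmas~\ref{LEM:REP} and~\ref{LEM:DEG}(i),
\[
X_{s\wedge t}(a_i,v_j)=t(v_j\alpha v_{1-j}\beta)=t(\alpha v_jv_{1-j}\beta)=j\qquad(j=0,1).
\]
So both sides of (\ref{EQ:COH}) equal $y$. \qed
\end{proof}

We turn to the dependence between a compound and an event. Fix $d\geq2$, let $N_p$ be binomial with parameters $d$ and $p$, and put
\begin{equation}\label{EQ:PHI}
\Phi_k(p)=\Ex(N_p-k)^+=\sum_{j=k+1}^d(j-k)\binom djp^j(1-p)^{d-j},\qquad k=0,\dots,d.
\end{equation}
For $k<d$, $\Phi_k$ is a strictly increasing bijection from $[0,1]$ onto $[0,d-k]$. Moreover $\Phi_0(p)=dp$, $\Phi_{d-1}(p)=p^d$, $\Phi_d=0$, and
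\begin{equation}\label{EQ:DUAL}
\Ex(k-N_p)^+=\Phi_{d-k}(1-p)=\Phi_k(p)+k-dp.
\end{equation}
The next proof is a symmetrization argument. Binomial constraints of this kind also arise for anonymous voting rules \cite{LM22}.

\begin{proposition}\label{PROP:INEQ}
For every compound $r$ of degree $d$, every event $E$, and every full conditional probability $P$,
\begin{equation}\label{EQ:INEQ}
d\,\prev(r\wedge E)-k\,\prev(r)\leq\Phi_k(P(E)),\qquad k=0,\dots,d.
\end{equation}
\end{proposition}
\begin{proof}
In the notation of Lemma~\ref{LEM:REP}, let $I=r(\omega_1\cdots\omega_d\pi)$, and let $N$ be the number of indices $i$ with $\omega_i\in E$. Then $N$ is binomial with parameters $d$ and $P(E)$. By that lemma, $\prev(r)=\Ex I$ and $\prev(r\wedge E)=\Ex[I\,1_{\omega_1\in E}]$. By Lemma~\ref{LEM:DEG}(i), $I$ is symmetric in $\omega_1,\dots,\omega_d$, so $d\,\prev(r\wedge E)=\Ex[IN]$. The left side of (\ref{EQ:INEQ}) is therefore $\Ex[I(N-k)]\leq\Ex(N-k)^+$. \qed
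\end{proof}

To show that (\ref{EQ:INEQ}) cannot be improved, let $m\geq d$ and consider an algebra with worlds
\[
e_1,\dots,e_m,\quad f_1,\dots,f_m,\quad u_0,\dots,u_d,\quad v_0,\dots,v_d.
\]
For a complete word, let $S$ be the set of the first $d$ distinct letters, and let $\kappa$ be the number of $e_i$'s in $S$. Define $r_m$ to be true if $S$ contains only $e_i$'s and $f_i$'s and $u_\kappa$ appears before $v_\kappa$. Permuting the first $d$ letters of a word changes neither $S$ nor, when $S$ contains only $e_i$'s and $f_i$'s, the order of $u_\kappa$ and $v_\kappa$. Also, $(e_1\cdots e_{d-1},e_d,u_d,\beta)$ is a switch for every complete $\beta$. Hence $r_m$ has degree $d$.

\begin{proposition}\label{PROP:SHARP}
Let $0<p<1$, and let $E$ be a non-constant event logically independent of the algebra of $r_m$. Suppose that $(a,c)$ satisfies one of the following conditions:
\begin{enumerate}
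\item[(i)] $-\Ex(k-N_p)^+<dc-ka<\Phi_k(p)$ for $k=0,\dots,d$;
\item[(ii)] either $c=a$ and $0\leq a<p^d$, or $c=0$ and $0\leq a<(1-p)^d$;
\item[(iii)] $(1-a,p-c)$ satisfies (ii).
\end{enumerate}
Then, for all large $m$, some full conditional probability has $P(E)=p$, $\prev(r_m)=a$, and $\prev(r_m\wedge E)=c$.
\end{proposition}
\begin{proof}
Let $\theta_0,\dots,\theta_d\in[0,1]$. The first layer gives mass $p/m$ to each $(e_i,E)$ and mass $(1-p)/m$ to each $(f_i,\no{E})$. For $k=0,\dots,d$, a further layer gives mass $\theta_k$ to $(u_k,E)$ and $1-\theta_k$ to $(v_k,E)$. The last layer is uniform. Then $P(E)=p$ and
\[
\bigl(\prev(r_m),\prev(r_m\wedge E)\bigr)=\sum_{k=0}^d\theta_kV_k^m,\quad
V_k^m=\bigl(\Pr(\kappa=k),\Pr(\kappa=k,\ \pi_1\in E)\bigr).
\]
Thus every point of the convex polygon $Z_m=\sum_k[0,1]V_k^m$ is attained. Now $d$ independent draws from the first layer are distinct with probability at least $1-\binom d2/m$. So, as $m\to\infty$,
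\[
V_k^m\longrightarrow V_k=\Pr(N_p=k)\,(1,k/d),
\]
and $Z_m$ converges in the Hausdorff metric to $Z=\sum_k[0,1]V_k$.

Each edge of $Z$ is parallel to some $V_k$. The range of $dc-ka$ over $(a,c)\in Z$ is $[-\Ex(k-N_p)^+,\Phi_k(p)]$. Hence (i) says that $(a,c)$ is an interior point of $Z$, and by convexity such a point lies in $Z_m$ for all large $m$.

The two coordinates of $V_d^m$ are equal and tend to $p^d$. The second coordinate of $V_0^m$ is zero, and the first tends to $(1-p)^d$. This proves the claim under (ii). Under (iii), replace each $\theta_k$ by $1-\theta_k$ and use $\sum_kV_k^m=(1,p)$. \qed
\end{proof}

\section{Modus Ponens for compound conditionals}\label{SEC:MP}

\subsection{Exactness of the classical rule}
\begin{theorem}\label{THM:MAIN}
Let $s$ and $t$ be non-constant compounds over logically independent algebras. The set of coherent assessments on $\{s,\,t|s,\,t\}$ is $\Pi$ if and only if both $s$ and $t$ have degree $1$, or neither of them is an event.
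\end{theorem}
\begin{proof}
By Remark~\ref{REM:PROD}, the coherent assessments lie in $\Pi$. Assume the stated condition and let $(x,y,z)\in\Pi$. If $x=0$, coherence follows from Proposition~\ref{PROP:ZERO}. If $x>0$, apply Proposition~\ref{PROP:JOINT} with
\[
\lambda_{11}=xy,\quad\lambda_{10}=x(1-y),\quad\lambda_{01}=z-xy,\quad\lambda_{00}=xy+1-x-z.
\]
We get $\prev(s)=x$, $\prev(t)=z$, and $\prev(s\wedge t)=xy$, so the assessment is coherent.

If the condition fails, then, since events have degree $1$, one of $s,t$ is an event and the other has degree $d\geq2$. Consider $(\frac12,1,\frac12)\in\Pi$. Its coherence would require $\prev(s)=\prev(t)=\prev(s\wedge t)=\frac12$. Inequality (\ref{EQ:INEQ}) with $k=d-1$ would then give $\frac12\leq2^{-d}$, which is false. \qed
\end{proof}

\begin{remark}
The theorem of \cite{SPG17} is the case $s=A|H$, $t=C$. The degree is irrelevant as soon as neither compound is an event. For instance, let $s_2$ be as in Example~\ref{EX:DEG}, and let $C,K$ be logically independent of each other and, jointly, of the algebra of $s_2$. The classical rule is exact for the inference from $s_2$ to $C|K$, but not for the inference from $s_2$ to $C$.
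\end{remark}

\subsection{The bounds in the exceptional cases}
For $d\geq2$ and $x,y\in[0,1]$, with $\Phi_k$ as in (\ref{EQ:PHI}), define
\[
L_d(x,y)=\max_{0\leq k<d}\Phi_k^{-1}\bigl(x(dy-k)^+\bigr),\qquad
M_d(x,y)=\max_{1\leq k\leq d}\frac{dxy-\Phi_k(x)}{k}.
\]
The term $k=0$ of $L_d$ and the term $k=d$ of $M_d$ both equal the classical bound $xy$. At the extreme values of $y$ we have
\begin{equation}\label{EQ:ENDS}
L_d(x,0)=M_d(x,0)=0,\quad L_d(x,1)=x^{1/d},\quad M_d(x,1)=1-(1-x)^d.
\end{equation}
Indeed, $\Phi_k(p)\geq(d-k)p^d$, with equality for $k=d-1$. Likewise $dx-\Phi_k(x)=\Ex\min\{N_x,k\}\leq k\Pr(N_x\geq1)$, with equality for $k=1$.

\begin{theorem}\label{THM:BINOMIAL}
Let $d\geq2$.
\begin{enumerate}
\item[(a)] If $s$ has degree $d$ and $t$ is an event, then, whatever the logical relations between them, every coherent assessment $(x,y,z)$ on $\{s,\,t|s,\,t\}$ satisfies
\[
L_d(x,y)\leq z\leq1-L_d(x,1-y).
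\]
\item[(b)] If $s$ is an event and $t$ has degree $d$, then, whatever the logical relations between them, every coherent assessment satisfies
\[
M_d(x,y)\leq z\leq1-M_d(x,1-y).
\]
\item[(c)] Let $0<x<1$ and $0\leq y\leq1$. Both intervals have non-empty interior. In each of the cases (a) and (b), every interior point $z$ gives a coherent assessment $(x,y,z)$ for some compound of degree $d$ and an event logically independent of it. Hence none of the four bounds can be improved as a function of $d,x,y$.
\end{enumerate}
\end{theorem}
\begin{proof}
By the product formula, (\ref{EQ:INEQ}) reads $x(dy-k)\leq\Phi_k(z)$ in case (a), and $dxy-kz\leq\Phi_k(x)$ in case (b). This gives the lower bounds. The upper bounds follow on replacing $t$ by $\no{t}$.

We prove (c). Let $y>0$. For $k<d$ we have $\Phi_k(y)>0$ and, by Jensen's inequality, $\Phi_k(y)\geq(dy-k)^+$. So $\Phi_k(y)>x(dy-k)^+$, and $L_d(x,y)<y$. For $1\leq k<d$ the variable $N_x-k$ takes both signs, so $\Phi_k(x)>(dx-k)^+\geq y(dx-k)$. Also $\Phi_d(x)=0>y(dx-d)$. Hence $M_d(x,y)<y$. Together with (\ref{EQ:ENDS}), this shows that both intervals contain $y$ and have non-empty interior, for every $y\in[0,1]$. It remains to check the conditions of Proposition~\ref{PROP:SHARP} for an interior point $z$, which lies in $(0,1)$.

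\emph{Case (a).} Take $s=r_m$, $t=E$, $p=z$, and $(a,c)=(x,xy)$. Suppose $0<y<1$. Then $x(dy-k)<\Phi_k(z)$ for every $k$: for $k<d$ because $z>L_d(x,y)$, and for $k=d$ because $y<1$. The same argument with $1-y$, $1-z$, $d-k$ gives $x(k-dy)<\Phi_{d-k}(1-z)$. By (\ref{EQ:DUAL}), condition (i) holds. If $y=1$, then $x<z^d$ by (\ref{EQ:ENDS}), and if $y=0$, then $x<(1-z)^d$. In both cases (ii) holds.

\emph{Case (b).} Take $s=E$, $t=r_m$, $p=x$, and $(a,c)=(z,xy)$. Suppose $0<y<1$. Then
\[
dxy-kz<\Phi_k(x),\qquad dx(1-y)-k(1-z)<\Phi_k(x)
\]
for every $k$: for $k\geq1$ because $z$ is an interior point, and for $k=0$ because $0<y<1$. By (\ref{EQ:DUAL}), these are the inequalities in (i). If $y=0$, then $z<(1-x)^d$ and (ii) holds. If $y=1$, then $1-z<(1-x)^d$ and (iii) holds.

In both cases, for large $m$, we obtain $\prev(s)=x>0$, $\prev(t)=z$, and $\prev(s\wedge t)=xy$. So $(x,y,z)$ is coherent. \qed
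\end{proof}

\begin{remark}
For $d=2$ the lower bounds are
\[
L_2(x,y)=\max\bigl\{xy,\sqrt{x(2y-1)^+}\bigr\},\qquad M_2(x,y)=\max\{xy,\,2xy-x^2\}.
\]
Thus $\prev(s_2)=\frac14$ and $\prev(C|s_2)=1$ imply $P(C)\geq\frac12$, which is twice the classical bound. For large $d$ the conclusion is almost precise. In the proof of Proposition~\ref{PROP:INEQ}, $\prev(r\wedge E)-\prev(r)P(E)$ is the covariance of $I$ and $N/d$. By the Cauchy--Schwarz inequality, $x|z-y|\leq1/(4\sqrt d)$ in both (a) and (b).
\end{remark}

\subsection{Arbitrary logical dependencies}
Now let $s=(E_1|H_1)\wedge\dots\wedge(E_n|H_n)$ and $t=C|K$, with no restriction on the logical relations among these events.

A set of worlds, or a word, \emph{covers} a world $w$ if it contains a world of $H_i$ for every $i$ such that $w\in\no{E}_iH_i$. A word is \emph{admissible} if each of its letters is covered by the preceding ones. Thus a complete word satisfies $s$ if and only if it is admissible. A set which covers $w$ still does so when it is enlarged. The same monotonicity underlies the tolerance test for the consistency of defaults \cite{Pea90}.

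\begin{definition}\label{DEF:LINK}
A \emph{link} from $s$ to $C|K$ is a triple $(\alpha,u,v)$, where $\alpha$ is a word with all its letters in $\no{K}$, $u\in CK$, and $v\in\no{C}K$, such that $\alpha uv$ is admissible and $\alpha$ does not cover $v$.
\end{definition}

We shall use the Poincar\'e--Miranda theorem (see \cite{Kul97}). Let $g_1,g_2$ be continuous on a square, with $g_1\leq0$ on the left side, $g_1\geq0$ on the right side, $g_2\leq0$ on the bottom side, and $g_2\geq0$ on the top side. Then $g_1$ and $g_2$ have a common zero.

\begin{theorem}\label{THM:DEP}
Let $s$ be a satisfiable conjunction of conditional events, let $t=C|K$, and consider assessments on $\{s,\,t|s,\,t\}$.
\begin{enumerate}
\item[(a)] The following are equivalent:
\begin{enumerate}
\item[(i)] $(x,y,xy)$ is coherent for some $(x,y)\in(0,1)^2$;
\item[(ii)] $(x,y,xy)$ is coherent for all $(x,y)\in(0,1]\times[0,1]$;
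\item[(iii)] there is a link from $s$ to $C|K$, and $s\wedge\no{t}$ is satisfiable.
\end{enumerate}
\item[(b)] The same equivalence holds for $(x,y,xy+1-x)$, with (iii) replaced by: there is a link from $s$ to $\no{C}|K$, and $s\wedge t$ is satisfiable.
\item[(c)] Every $(x,y,z)\in\Pi$ with $x>0$ is coherent if and only if there are links from $s$ to both $C|K$ and $\no{C}|K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (b) is part (a) for $\no{t}=\no{C}|K$. The necessity in (c) follows from (a) and (b), and (ii)$\Rightarrow$(i) is trivial. We prove (i)$\Rightarrow$(iii), and then give one construction for both (iii)$\Rightarrow$(ii) and the sufficiency in (c).

\smallskip\noindent
\emph{Step 1: (i) implies (iii).} Let $P$ realize $(x,y,xy)$ with $(x,y)\in(0,1)^2$. As $\prev(s\wedge\no{t})=x(1-y)>0$, the compound $s\wedge\no{t}$ is satisfiable. Represent $P$ by layers with disjoint supports, which we call blocks. Call a ranking \emph{possible} if it has positive probability. The possible rankings are exactly those which list the blocks in order, with any order inside each block. Since $\prev(\no{s}\wedge t)=0$, every possible ranking which satisfies $t$ is admissible.

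Let $J$ be the first block meeting $K$. As $\prev(t)>0$, it contains a world $u\in CK$. As $x<1$, some possible ranking has a letter $v$ which is not covered by its predecessors. If $v\notin J$, then moving $u$ to the front of $J$ makes $t$ true and preserves the set of predecessors of $v$, a contradiction. So $v\in J$. Let $\alpha$ be the part of this ranking before $J$. Its letters lie in $\no{K}$, and it does not cover $v$.

Every possible ranking beginning with $\alpha u$ satisfies $t$, and hence is admissible. Therefore $v\neq u$ and $\alpha uv$ is admissible. A possible ranking beginning with $\alpha vu$ is not admissible, and hence falsifies $t$. This forces $v\in\no{C}K$. Thus $(\alpha,u,v)$ is a link.

\smallskip\noindent
\emph{Step 2: a family of probabilities.} Let $(\alpha,u,v)$ be a link to $C|K$, and let $\tau$ be an admissible ranking. For (c), let $(\alpha',u',v')$ be a link to $\no{C}|K$. For (a), take a ranking satisfying $s\wedge\no{t}$, let $u'$ be its first letter in $K$, and let $\alpha'$ be the preceding word. In both cases $\alpha'u'$ is admissible, the letters of $\alpha'$ lie in $\no{K}$, and $u'\in\no{C}K$.

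Fix $z\in(0,1)$, and let $\ell$ bound the lengths of $\alpha$ and $\alpha'$. For $R>1$ and $(\xi,\eta)\in[0,2]^2$, consider independent exponential clocks with the following labels and rates:
\[
\begin{array}{l@{\qquad}l@{\qquad\qquad}l@{\qquad}l}
\text{label}&\text{rate}&\text{label}&\text{rate}\\ \hline
i\text{-th letter of }\alpha&\min\{\xi,1\}R^{\ell+1-i}&u&z(\xi-1)^+\\
i\text{-th letter of }\alpha'&\min\{\eta,1\}R^{\ell+1-i}&v'&z\bigl(1-(\xi-1)^+\bigr)\\
i\text{-th letter of }\tau&R^{-i}&u'&(1-z)(\eta-1)^+\\
&&v&(1-z)\bigl(1-(\eta-1)^+\bigr)
\end{array}
\]
A clock of rate zero never rings, and each other clock rings once. For (a) we use only $\xi=2$, so that $v'$ is not needed. The four clocks on the right are the \emph{main} clocks; their total rate is $1$.

Let $\sigma$ be the word of labels in the order of ringing. It is complete because of $\tau$. Let $P$ give each world a probability proportional to the sum of the rates of its clocks. This $P$ is strictly positive and continuous in $(\xi,\eta)$. By lack of memory, the order of first appearance in $\sigma$ has the law of the random ranking of $P$. So previsions of compounds can be computed from $\sigma$.

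Let $G$ be the event that the following conditions hold:
\begin{itemize}
\item within each of $\alpha,\alpha',\tau$, the clocks of positive rate ring in the order of the word;
\item the first main clock rings before every clock of $\tau$;
\item if $\xi\geq1$, all clocks of $\alpha$ ring before the first main clock, and likewise for $\alpha'$ if $\eta\geq1$.
\end{itemize}
These are finitely many comparisons between independent exponential times whose rates have ratio at least $R$. Hence $\Pr(G)=1-O(1/R)$, uniformly in $(\xi,\eta)$.

On $G$, the first letter of $\sigma$ in $K$ comes from the first main clock. So $t$ is true exactly when this clock is that of $u$ or $v'$. These two clocks have total rate $z$, and therefore
\begin{equation}\label{EQ:T}
\prev(t)=z+O(1/R).
\end{equation}
On $G$, each letter produced by a clock of $\alpha$, $\alpha'$, or $\tau$ is covered, because these words are admissible. The clock of $u$ rings only if $\xi>1$, and then it follows all of $\alpha$, so its letter is covered. The same holds for $u'$. Thus only the clocks of $v$ and $v'$ can make $s$ false. On $G$ the four sides of the square behave as follows.
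\begin{itemize}
\item If $\xi=0$ and $t$ is true, the first main clock is that of $v'$. It is preceded only by letters of $\alpha'$, so $s$ is false.
\item If $\xi=2$ and $t$ is true, the clock of $v'$ never rings and the first main clock is that of $u$. If the clock of $v$ rings, it follows $\alpha u$. So $s$ is true.
\item If $\eta=0$ and $t$ is false, the first main clock is that of $v$. It is preceded only by letters of $\alpha$, so $s$ is false.
\item If $\eta=2$ and $t$ is false, the clock of $v$ never rings and the first main clock is that of $u'$. If the clock of $v'$ rings, it follows $\alpha'u'$. So $s$ is true.
\end{itemize}
Put $F_1(\xi,\eta)=\prev(s\wedge t)$ and $F_2(\xi,\eta)=\prev(s\wedge\no{t})$. These functions are continuous and, up to uniform errors $O(1/R)$,
\begin{equation}\label{EQ:SIDES}
F_1(0,\eta)=0,\quad F_1(2,\eta)=z,\quad F_2(\xi,0)=0,\quad F_2(\xi,2)=1-z.
\end{equation}

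\smallskip\noindent
\emph{Step 3: passage to the limit.} Let $T$ be the set of triples $(\prev(s\wedge t),\prev(s\wedge\no{t}),\prev(t))$ over all full conditional probabilities. It is compact by Lemma~\ref{LEM:REP}.

For (c), let $0<a<z$ and $0<b<1-z$. By (\ref{EQ:SIDES}) and the Poincar\'e--Miranda theorem, for every large $R$ there is a point where $F_1=a$ and $F_2=b$. Letting $R\to\infty$ and using (\ref{EQ:T}), we get $(a,b,z)\in T$. Since $T$ is closed, it contains all $(a,b,z)$ with $0\leq a\leq z$ and $0\leq b\leq1-z$. Given $(x,y,z)\in\Pi$ with $x>0$, take $a=xy$ and $b=x(1-y)$, and apply Remark~\ref{REM:PROD}.

For (a), keep $\xi=2$ and let $0<b<1-z$. By the intermediate value theorem, for every large $R$ there is $\eta$ with $F_2(2,\eta)=b$. By (\ref{EQ:T}) and (\ref{EQ:SIDES}), $(z,b,z)\in T$. By closedness this holds for all $z\in[0,1]$ and $0\leq b\leq1-z$. Taking $z=xy$ and $b=x(1-y)$ proves (ii). \qed
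\end{proof}

\begin{remark}
If $K=\Omega$, the word $\alpha$ in a link is empty. In the setting of \cite{SPG17}, where $s=A|H$ and $t=C$, the classical rule is therefore exact for $x>0$ if and only if the four events $AHC$, $AH\no{C}$, $\no{A}HC$, $\no{A}H\no{C}$ are possible. Moreover, a link with empty $\alpha$, followed by an admissible ranking, is a switch of level $1$. So, if $s$ is a conjunction of degree at least $2$ and $t$ is an event, neither classical bound is attained at any $(x,y)\in(0,1)^2$.
\end{remark}

\begin{remark}
The existence of a link can be decided in time polynomial in $n$ and $|W|$. For each $j$, build a set $B_j$ by adding, as long as possible, a world of $\no{K}\,\no{H}_j$ covered by those already added. By monotonicity, $B_j$ contains the letters of every admissible word in $\no{K}\,\no{H}_j$. Hence a link to $C|K$ exists if and only if, for some $j$, there are $u\in CK$ covered by $B_j$ and $v\in\no{C}K\no{E}_jH_j$ covered by $B_j\cup\{u\}$.
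\end{remark}

\section{Concluding Remarks}\label{SEC:END}
The agreement between nested and non-nested MP found in \cite{SPG17} extends to all pairs of non-constant compounds over logically independent algebras, except when an event is paired with a compound of degree $d\geq2$. In that case the compound is symmetric in $d$ independent draws of a world, while the event depends on only one of them, and this produces the binomial bounds. For a conjunctive premise and a conditional event as conclusion, links determine whether the classical bounds are attained under any logical dependencies.

Two questions remain. The bounds of Theorem~\ref{THM:BINOMIAL} are optimal over all compounds of a given degree, but an individual compound may admit fewer coherent values, and we have not obtained a closed formula for each such compound. It would also be of interest to extend Theorem~\ref{THM:DEP} to $x=0$ and to conclusions which are themselves conjunctions.

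\end{document}
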